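# The exact convergence rate of He's double projection algorithm for variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** He obtained the rate $O(i^{-1/2})$ for his double projection algorithm under a Minty-type condition, a local error bound and Lipschitz continuity. We keep the first two hypotheses, assume Hölder continuity with exponent $\nu\in(0,1]$, and determine the exact worst-case order of convergence. It depends on the parameter $\mu$ of the natural residual. For $\mu<1$ and $\nu<1$ the order is $i^{-q}$, where $q=\nu(1+\nu)/[2(1-\nu)(1+2\nu)]$. For $\mu=1$ it is $i^{-\min\{\nu,q\}}$, which means $1/i$ in the Lipschitz case. Each order is attained along the whole iterative sequence of one explicit problem in at most six variables. Hence, for $\mu\le1$, the rate $O(i^{-1/2})$ holds for the entire class if and only if $\nu\ge1/\sqrt3$. For $\mu>1$ the algorithm can stall at a point that is not a solution.

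*MSC:* 90C33; 65K15

*Keywords:* Variational inequalities; Double projection algorithm; Error bound; Hölder continuity; Lower bound

## 1. Introduction

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:C\to\mathbb R^n$. We are concerned with the set $S$ of points $x^*\in C$ that solve the variational inequality
$$\langle F(x^*),y-x^*\rangle\ge0\quad\text{for all }y\in C.\tag{1}$$
For $\mu>0$, the natural residual is $r_\mu(x)=x-\Pi_C(x-\mu F(x))$, where $\Pi_C$ is the projection onto $C$. Given $\nu\in(0,1]$, we say that the problem belongs to the class $\mathcal P_\nu$ if $S\ne\emptyset$ and there are positive constants $L,\bar c,\bar\rho$ such that
$$\langle F(y),y-x^*\rangle\ge0\quad\text{for all }y\in C,\ x^*\in S,\tag{2}$$
$$\|F(x)-F(y)\|\le L\|x-y\|^\nu\quad\text{for all }x,y\in C,\tag{3}$$
$$\operatorname{dist}(x,S)\le\bar c\,\|r_\mu(x)\|\quad\text{for all }x\in C\text{ with }\|r_\mu(x)\|\le\bar\rho.\tag{4}$$

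The double projection method is due to Solodov and Svaiter [7]. He [5] changed its linesearch and its separating hyperplane, and his Theorem 3.2 states that $\operatorname{dist}(x_i,S)=O(i^{-1/2})$ on $\mathcal P_1$. The same argument gives $O(i^{-\nu/2})$ on $\mathcal P_\nu$. Rates under error bounds were studied in a general framework by Solodov [6], and for other double projection algorithms by Zheng [10]. For Hölder mappings, Dang and Lan [1] bounded the complexity of extragradient methods under (2). Yoon et al. [9] recently did so for the hyperplane projection step on unconstrained monotone equations. These works give upper bounds, and we know of no published lower bound for He's algorithm.

We determine how far He's theorem can be improved, both in its conclusion and in its continuity hypothesis. Put
$$q=\frac{\nu(1+\nu)}{2(1-\nu)(1+2\nu)},\tag{5}$$
with $q=\infty$ when $\nu=1$. For every admissible choice of the linesearch parameters, the worst-case behaviour of $\operatorname{dist}(x_i,S)$ on $\mathcal P_\nu$ is as follows.

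| | $0<\nu<1$ | $\nu=1$ |
|---|---|---|
| $\mu<1$ | exact order $i^{-q}$ | R-linear convergence |
| $\mu=1$ | exact order $i^{-\min\{\nu,q\}}$ | exact order $i^{-1}$ |
| $\mu>1$ | may stall outside $S$ | may stall outside $S$ |

In particular, for $\mu\le1$ the Lipschitz hypothesis of He's theorem can be weakened to Hölder continuity with exponent $1/\sqrt3$, and to no smaller exponent. The last row shows that the theorems of [5] need the restriction $\mu\le1$, which is used tacitly in Lemma 2.2 there. We believe that such a restriction already appears in later variants such as [3], and claim no priority for it.

Each lower bound uses one problem and one starting point for all $i$, so it also excludes better asymptotic rates with problem-dependent constants. The example of order $i^{-\nu}$ is monotone. The example of order $i^{-q}$ satisfies (2) but is not monotone, and we leave open whether monotonicity improves $q$.

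Section 2 recalls the algorithm and introduces a merit function. The upper bounds are proved in Section 3, and the examples are given in Section 4.

## 2. Algorithm and preliminary results

**Algorithm 2.1** (He [5]). Fix $\sigma>0$, $\mu\in(0,1/\sigma)$, $\gamma\in(0,1)$ and $x_0\in C$. For $i=0,1,\dots$, perform the following steps.

*Step 1.* Put $r_i=r_\mu(x_i)$. Stop if $r_i=0$.

*Step 2.* Let $\eta_i$ be the largest of $1,\gamma,\gamma^2,\dots$ for which $z_i=x_i-\eta_ir_i$ satisfies
$$\langle F(x_i)-F(z_i),r_i\rangle\le\sigma\|r_i\|^2.\tag{6}$$

*Step 3.* Put $b_i=\eta_ir_i+F(z_i)$ and
$$h_i(y)=\langle b_i,y-z_i\rangle+\eta_i(1-\eta_i)\|r_i\|^2-\eta_i\mu\langle F(x_i),r_i\rangle.$$
Let $x_{i+1}$ be the projection of $x_i$ onto $\{y\in C:h_i(y)\le0\}$.

When discussing one iteration we omit the index and mark the next iteration by a superscript $+$. We write
$$p=x-r,\qquad \rho=\|r\|,\qquad g=\langle F(x),r\rangle,\qquad \delta=h(x),$$
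$$s=\|x^+-x\|,\qquad d=\operatorname{dist}(x,S),\qquad \Delta=d^2-(d^+)^2.$$
We also use the exponents
$$\alpha=\frac\nu{1+\nu},\qquad\kappa=\frac{1-\nu}\nu,\qquad\kappa'=\frac{1-\nu}{1+\nu},\qquad m=\kappa+2\kappa'.$$
Thus $1/q=2\kappa+2\kappa'=m+\kappa$.

Since $p=\Pi_C(x-\mu F(x))$,
$$\langle\mu F(x)-r,y-p\rangle\ge0\quad\text{for all }y\in C.\tag{7}$$
Consequently,
$$g\ge\rho^2/\mu,\qquad\langle F(x),x-y\rangle\le g+\rho\|x-y\|/\mu\quad\text{for all }y\in C.\tag{8}$$
Substituting $z=x-\eta r$ in the definition of $h$ gives
$$h(y)=\langle F(z),y-z\rangle+\eta\langle r,y-p\rangle-\eta\mu g,\qquad\delta=\eta\big(\langle F(z),r\rangle+\rho^2-\mu g\big).\tag{9}$$

The first lemma is essentially [5, Lemma 2.2], with some terms retained that are discarded there.

**Lemma 2.1.** *Let $\mu\le1$, let (2) hold and let $x^*\in S$. Then*
$$\delta\ge(\mu^{-1}-\sigma)\eta\rho^2,\qquad\delta\ge\min\{1-\mu,1-\mu\sigma\}\,\eta g,$$
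$$-h(x^*)\ge\eta\big(\mu g+\langle r,p-x^*\rangle\big)\ge0.$$

**Proof.** By (6) and (9), $\delta\ge\eta((1-\mu)g+(1-\sigma)\rho^2)$. Both bounds for $\delta$ follow from $0\le\rho^2\le\mu g$. The first bound for $-h(x^*)$ follows from (9) and (2). Finally,
$$\mu g+\langle r,p-x^*\rangle=\mu\langle F(x),x-x^*\rangle+\langle\mu F(x)-r,x^*-p\rangle\ge0$$
by (2) and (7). □

**Lemma 2.2.** *Under the same assumptions, if $r\neq0$, then*
$$\|x-x^*\|^2-\|x^+-x^*\|^2\ge s^2\big(1-2h(x^*)/\delta\big).$$

**Proof.** Put $k=-h(x^*)\ge0$. The point $y=(kx+\delta x^*)/(k+\delta)$ lies in $C$ and satisfies $h(y)=0$. Hence $\langle x-x^+,y-x^+\rangle\le0$, that is, $\langle x-x^+,x^+-x^*\rangle\ge ks^2/\delta$. The left side of the asserted inequality equals $s^2+2\langle x-x^+,x^+-x^*\rangle$. □

Until the end of Section 3, the problem belongs to $\mathcal P_\nu$, $\mu\le1$, and the generated sequence is infinite. The notation $a\lesssim a'$ means $a\le ca'$ with a constant $c$ independent of $i$.

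By Lemma 2.2, $\{x_i\}$ is bounded and $\{d_i\}$ is nonincreasing. Together with (4) and (8), this gives
$$d\lesssim\rho\lesssim1,\qquad\rho^2\lesssim g\lesssim\rho.\tag{10}$$
For $\rho>\bar\rho$, the first inequality follows from $d\le d_0$.

**Lemma 2.3.** *We have $\eta\gtrsim\rho^\kappa$, $s^2\le\Delta$ and $\eta gs^2\lesssim\delta\Delta$.*

**Proof.** If $\eta<1$, then $\eta/\gamma$ was rejected, so $\sigma\rho^2<L(\eta\rho/\gamma)^\nu\rho$ and $\eta\gtrsim\rho^\kappa$. If $\eta=1$, use $\rho\lesssim1$.

Let $x^*$ be a point of $S$ nearest to $x$. Lemma 2.1 and (10) give
$$\mu\eta g\le-h(x^*)+\eta\rho(\rho+d)\lesssim\delta-h(x^*).$$
The other two assertions now follow from Lemma 2.2. □

We shall measure progress by $d^2$ together with the function
$$P(x)=\max_{y\in C}\big\{\langle F(y),x-y\rangle-2L\|x-y\|^{1+\nu}\big\}.$$
This is the dual gap function [2], regularized in the spirit of [4,8] but with a power matched to (3). The maximum exists by (3), and the choice $y=x$ shows that $P\ge0$ on $C$.

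**Lemma 2.4.** *We have $P(x)\lesssim g$ and*
$$P(x^+)-P(x)-\langle F(x),x^+-x\rangle\lesssim P(x^+)^\alpha s+s^{1+\nu}.$$

**Proof.** By (3), (8) and (10),
$$P(x)\le g+\sup_{l\ge0}\big(\rho l/\mu-Ll^{1+\nu}\big)\lesssim g+\rho^{1+1/\nu}\lesssim g.$$

Let $y$ attain $P(x^+)$ and put $l=\|x^+-y\|$. From $P(x^+)\ge0$ and (3), we get $\langle F(x^+),x^+-y\rangle\ge Ll^{1+\nu}$. Testing the maximum at $x^++\theta(y-x^+)$ with $\theta=4^{-1/\nu}$ yields
$$P(x^+)\ge\theta Ll^{1+\nu}-3L(\theta l)^{1+\nu}=\theta Ll^{1+\nu}/4.$$
Thus $l^\nu\lesssim P(x^+)^\alpha$. Testing $P(x)$ at $y$ now gives
$$P(x^+)-P(x)\le\langle F(y),x^+-x\rangle+2L\big((l+s)^{1+\nu}-l^{1+\nu}\big)\le\langle F(x),x^+-x\rangle+5L(l+s)^\nu s,$$
which proves the assertion. □

**Lemma 2.5.** *There is a constant $A>0$ such that, at every iteration,*
$$P(x^+)\le P(x)-\delta/2+Ad^{-m}\Delta.\tag{11}$$

**Proof.** Put $t=\eta\rho$ and $X=P(x^+)-P(x)$. Then $\rho^{1/\nu}\lesssim t\le\rho$, $\delta\gtrsim t\rho$ and $\|b-F(x)\|\lesssim t^\nu$. Since $h(x^+)=\delta+\langle b,x^+-x\rangle\le0$, Lemma 2.4 gives
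$$X+\delta\lesssim t^\nu s+P(x^+)^\alpha s+s^{1+\nu}.$$
We have $P(x^+)^\alpha\le P(x)^\alpha+\max\{X,0\}^\alpha$. By Young's inequality, any fixed multiple of $\max\{X,0\}^\alpha s$ is at most $\frac12\max\{X,0\}+O(s^{1+\nu})$. Absorbing the first of these terms and using $P(x)\lesssim g$, we obtain
$$X+\delta\lesssim(t^\nu+g^\alpha)s+s^{1+\nu}.$$
Moreover, $s^{1+\nu}\le t^\nu s+t^{\nu-1}s^2$. The arithmetic–geometric mean inequality therefore gives
$$X+\delta/2\lesssim t^{\nu-1}s^2+t^{2\nu}s^2/\delta+g^{2\alpha}s^2/\delta.$$
By Lemma 2.3, (10) and $2\alpha-1=-\kappa'$,
$$t^{\nu-1}s^2\lesssim\rho^{-\kappa}\Delta,\qquad\frac{t^{2\nu}s^2}\delta\lesssim t^{\nu-1}\frac{t^\nu}\rho\Delta\lesssim\rho^{-\kappa-(1-\nu)}\Delta,\qquad\frac{g^{2\alpha}s^2}\delta\lesssim\frac{g^{-\kappa'}}\eta\Delta\lesssim\rho^{-m}\Delta.$$
Since $1-\nu\le2\kappa'$ and $d\lesssim\rho\lesssim1$, each term is $O(d^{-m}\Delta)$. □

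## 3. Convergence rate

**Theorem 3.1.** *Suppose that Algorithm 2.1 generates an infinite sequence on a problem in $\mathcal P_\nu$.*

(a) *If $\mu<1$ and $\nu<1$, then $\operatorname{dist}(x_i,S)=O(i^{-q})$.*

(b) *If $\mu=1$, then $\operatorname{dist}(x_i,S)=O(i^{-\min\{\nu,q\}})$.*

(c) *If $\mu<1$ and $\nu=1$, then $\operatorname{dist}(x_i,S)\to0$ R-linearly.*

**Proof.** In case (c), $m=\kappa=0$. The quantity $V_i=P(x_i)+Ad_i^2$ satisfies $V_{i+1}\le V_i-\delta_i/2$ by (11). Also $V_i\lesssim g_i\lesssim\delta_i$, by (10) and Lemmas 2.1, 2.3 and 2.4. Hence $V_i$ decreases geometrically.

For (a) and (b), let $D=2^{-j}d_0$ with an integer $j\ge0$, and let $I$ be the set of consecutive indices with $D/2<d_i\le D$. The constants below do not depend on $j$. Put
$$V_i=P(x_i)+A(D/2)^{-m}d_i^2.$$
By (10), (11) and Lemmas 2.1 and 2.3,
$$0\le V_{i+1}\le V_i-\delta_i/2,\qquad\delta_i\gtrsim\rho_i^{2+\kappa}\gtrsim D^{2+\kappa}\qquad(i\in I).\tag{12}$$

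Let $T=2^{m+1}AD^{2-m}$ in case (a), and $T=2^{m+1}AD^{2-m}+D$ in case (b). By (12), the number of $i\in I$ with $V_i\le T$ is $O(TD^{-2-\kappa})$. This is $O(D^{-1/q})$ in case (a) and $O(D^{-1/q}+D^{-1/\nu})$ in case (b).

The indices with $V_i>T$ form an initial segment of $I$. On this segment, $V_i\le2P(x_i)\lesssim g_i\lesssim\rho_i\lesssim1$.

In case (a), Lemma 2.1 gives $\delta_i\gtrsim\eta_ig_i\gtrsim D^\kappa V_i$ on the segment. Since $T\gtrsim D^2$, its length is $O(D^{-\kappa}\log(2+1/D))$. This is $O(D^{-1/q})$ because $\kappa<1/q$.

In case (b), (12) gives $V_{i+1}\le V_i-cV_i^{1+1/\nu}$ on the segment, for some $c>0$. Hence $V_{i+1}^{-1/\nu}\ge V_i^{-1/\nu}+c/\nu$. Since $T\ge D$, the segment has length $O(D^{-1/\nu})$.

Thus $|I|=O(D^{-1/\bar q})$, where $\bar q=q$ in case (a) and $\bar q=\min\{\nu,q\}$ in case (b). Summing a geometric series shows that $d_i>D/2$ for only $O(D^{-1/\bar q})$ indices. As $d_i$ is nonincreasing, $d_i=O(i^{-\bar q})$. □

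The term $2\kappa'$ in $1/q$ is caused by the constraint. Indeed, let $C=\mathbb R^n$ and $\nu<1$. Then $\|b\|\lesssim(\eta\rho)^\nu$, so $s\ge\delta/\|b\|\gtrsim\rho^{1/\nu}$, and $\Delta\ge s^2$ gives the better rate $O(i^{-1/(2\kappa)})$.

## 4. Examples

**Example 1.** Fix $\nu\in(0,1)$ and admissible parameters $\sigma,\mu,\gamma$ with $\mu\le1$. Write points of $\mathbb R^6$ as $x=(u,y,v,\tau,w)$, where $w\in\mathbb R^2$, and let $J$ be the rotation of $\mathbb R^2$ through $\pi/2$. Define
$$Q=\{x:\ y,v,\tau\ge0,\ \|w\|^{1+\nu}\le(1+\nu)\tau v^\nu\},\qquad C=\{x\in Q:\|x\|\le a_0\},$$
where $a_0\in(0,1)$ is a small constant. The cone $Q$ is closed and convex, because weighted geometric means are concave. Put
$$R=R(v)=v^{2/(1+\nu)},\qquad K=K(v)=R(v)^\nu,\qquad B=2^{1/(2\alpha)},\qquad\varepsilon=\alpha\sqrt{\gamma\sigma\mu}/10.$$
Then $KR=K^{1/\alpha}=v^2$, and $v\le K\le v^\nu$ on $C$. Let
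$$E=\frac w{\max\{\|w\|,R/2\}},\qquad\Gamma=v(1-\|E\|)+40B\big(|u|+\max\{\|x\|-2v,0\}\big),$$
with $E=0$ when $v=0$. Finally, let $e_u$ be the first coordinate vector. Set $F(0)=0$ and, for $x\ne0$,
$$F(x)=F_0(x)+\Gamma\Big(e_u+\frac{2x}{\|x\|}\Big),\qquad F_0(x)=\big(0,\ y^\nu-\varepsilon v,\ \alpha v+v^{1/\nu},\ v^\nu,\ -K(E+JE)\big).$$

The iterates will slide on the boundary of $Q$, with $w$ circling at radius about $R(v)$. The force $K$ driving this rotation is much larger than $v$, but the constraint keeps the residual of order $v$. A very short rotation therefore reaches the separating hyperplane. The coordinate $y$ forces the linesearch to backtrack. The coordinate $u$ and the term $\Gamma$ serve only to secure the error bound away from the iterates.

**Lemma 4.1.** *For sufficiently small $a_0$, this problem belongs to $\mathcal P_\nu$, and $S=\{0\}$.*

**Proof.** *Hölder continuity.* Take $x,x'\in C$ with $v'\le v$ and $v>0$. Since $E$ is the projection of $2w/R$ onto the unit disc,
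$$\|E(x)-E(x')\|\le\min\Big\{2,\ \frac{2\|w-w'\|+R(v)-R(v')}{R(v)}\Big\}\lesssim\frac{\|x-x'\|^\nu}{K(v)}.$$
Here we used that $R$ is Lipschitz on $[0,1]$. It follows that $KE$, $vE$ and $\Gamma$ are $\nu$-Hölder on $C$. So is $\Gamma x/\|x\|$, because $\Gamma=O(\|x\|)$. This proves (3).

*Condition (2) at the origin.* For $v>0$, $f\in\mathbb R^2$ and $x'\in Q$, the weighted arithmetic–geometric mean inequality gives
$$\langle f,w'\rangle\le\big((1+\nu)v^\nu\tau'\big)^{1-\alpha}\big(\|f\|^{1/\alpha}v'/v\big)^\alpha\le v^\nu\tau'+\alpha\|f\|^{1/\alpha}v'/v.\tag{13}$$
As $JE\perp w$,
$$\langle F(x),x\rangle=\big[y^{1+\nu}-\varepsilon yv+v^{1+1/\nu}\big]+\big[\alpha v^2+v^\nu\tau-K\langle E,w\rangle\big]+\Gamma(u+2\|x\|).$$
The first bracket is nonnegative by Young's inequality. The second vanishes if $v=0$, and is otherwise nonnegative by (13) with $f=KE$ and $x'=x$. Hence $\langle F(x),x\rangle\ge0$ on $C$.

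*The error bound.* For $x\in C\setminus\{0\}$, let $\hat p=\Pi_Q(x-\mu F(x))$ and $\hat r=x-\hat p$. Writing $Q^*$ for the dual cone, we have
$$\mu F(x)-\hat r\in Q^*,\qquad\mu\langle F(x),\hat p\rangle=\langle\hat r,\hat p\rangle.\tag{14}$$
We first show that
$$\|\hat r\|\ge\mu(\alpha v/4-3\Gamma).\tag{15}$$
This is trivial if $\Gamma\ge v/10$. Otherwise $\|E\|>0.9$, and $f=K(E+JE)$ satisfies $1.6v^2\le\|f\|^{1/\alpha}\le Bv^2$. The point
$$e=\Big(0,\ 0,\ v,\ \frac{\|f\|^{1/\alpha}}{(1+\nu)v^\nu},\ \|f\|^{1/\nu-1}f\Big)$$
belongs to $Q$. If $a_0$ is small, then $\|e\|\le2v$ and
$$\langle F(x),e\rangle\le\alpha(v^2-\|f\|^{1/\alpha})+v^{1+1/\nu}+6\Gamma v\le-\alpha v^2/2+6\Gamma v.$$
Since $\langle\hat r,e\rangle\le\mu\langle F(x),e\rangle$ by (14), inequality (15) follows.

If $|u|\le\|x\|/4$, the first coordinate of $\hat r$ is $\mu\Gamma(1+2u/\|x\|)\ge\mu\Gamma/2$. Together with (15), this gives $\|x\|\le2v+\Gamma\lesssim\|\hat r\|$.

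Suppose that $|u|>\|x\|/4$ and $\|\hat r\|\le\|x\|/6$. Then $\Gamma\ge10B\|x\|$ and $\|\hat p\|\le2\|x\|$. By (13),
$$\langle F_0(x),\hat p\rangle\ge-(1+\alpha B)v\|\hat p\|\ge-2B\|x\|^2.$$
Also $\langle e_u+2x/\|x\|,\hat p\rangle\ge\|x\|-3\|\hat r\|\ge\|x\|/2$. Thus $\langle F(x),\hat p\rangle\ge3B\|x\|^2$, and (14) gives $\|\hat r\|\ge\mu\|x\|$.

In all cases, therefore, $\|x\|\lesssim\|\hat r\|$. Clearly $0\in S$. If $x\in S$, then $\langle F(x),x\rangle\le0$, so $\langle F(x),x\rangle=0$ and $F(x)\in Q^*$. This forces $\hat r=0$ and $x=0$. Hence $S=\{0\}$ and (2) holds.

Near the origin, $\hat p\in C$ and $r_\mu(x)=\hat r$. On the rest of $C$, the norm of $r_\mu$ is bounded away from zero by compactness. This proves (4). □

**Theorem 4.1.** *In Example 1, take*
$$x_0=\Big(0,\ 0,\ v_0,\ \frac{v_0^{2-\nu}}{1+\nu},\ (R(v_0),0)\Big)$$
*with $v_0>0$ sufficiently small. Then Algorithm 2.1 does not terminate, and there is $c>0$ such that $\operatorname{dist}(x_i,S)\ge c(i+1)^{-q}$ for all $i$.*

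**Proof.** For a point with $v>0$, put
$$\beta=v^\kappa,\qquad\xi=R/v=v^{\kappa'},\qquad\omega=\|w\|/R.$$
We show that, for suitable $M\ge1$ and $a_1\in(0,a_0)$, an iteration preserves the conditions
$$u=y=0,\quad v>0,\quad\|w\|^{1+\nu}=(1+\nu)\tau v^\nu,\quad|\omega-1|\le M\beta,\quad\|x\|\le a_1.\tag{16}$$
All implied constants in this proof depend only on $\nu,\sigma,\mu,\gamma$, and not on $M$. We choose $M$ in Step 4, and then take $a_1$ small in terms of $M$. Thus we may assume that $0.9\le\omega\le1.1$ and that $M^2\beta$, $M\xi^{2\nu}$ and $M\xi^2$ are at most $1$.

Let $x$ satisfy (16). Then $\tau=O(v^{2-\nu})$, $\|x\|\le1.1v$, $E=w/\|w\|$ and $\Gamma(x)=0$.

*Step 1: the residual.* By (13), the vector $(0,0,\alpha Bv,v^\nu,-K(E+JE))$ belongs to $Q^*$. It differs from $F(x)$ by $O(v)$. Since $\Pi_Q$ is nonexpansive and vanishes on $-Q^*$, we get $\|\hat p\|=O(v)$. In particular, $\hat p\in C$ and $p=\hat p$.

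By (14), $\langle F(x),p\rangle=O(v^2)$. Denoting components by subscripts and using $p\in Q$, we obtain
$$\|p_w\|^{1+\nu}\lesssim v^\nu p_\tau\lesssim R^{1+\nu}+R^\nu\|p_w\|.$$
Hence $p_w=O(R)$ and $p_\tau=O(v^{2-\nu})$. Together with (15), this gives
$$r=\big(0,\ -\mu\varepsilon v,\ O(v),\ O(v^{2-\nu}),\ O(R)\big),\qquad\mu\alpha v/4\le\rho\lesssim v,\qquad g=O(v^2).\tag{17}$$

*Step 2: the linesearch.* For every trial point $z=x-\eta r$ with $0<\eta\le1$,
$$F(z)-F(x)=\big(O(\eta v),\ (\eta\mu\varepsilon v)^\nu+O(\eta v),\ O(\eta v),\ O(\eta v^\nu),\ O(\eta K)\big).\tag{18}$$
Indeed, if $\eta$ is below a small constant, then $z_v=v(1+O(\eta))$ and $z_w=w+O(\eta R)$, so $\Gamma(z)=0$ and $E(z)=E+O(\eta)$. For larger $\eta$, (18) follows from $\|z\|=O(v)$ and $\Gamma(z)=O(v)$.

By (17) and (18),
$$\langle F(x)-F(z),r\rangle=\eta^\nu(\mu\varepsilon v)^{1+\nu}+O(\eta v^2).$$
For small $v$, this lies between one half of its first term and twice that term, uniformly in $\eta$.

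From now on, $\eta$ is the accepted step. By (6) and $\rho\lesssim v$, we have $\eta=O(\beta)$. In particular $\eta<1$, so $\eta/\gamma$ was rejected. This implies
$$z_y^\nu=(\eta\mu\varepsilon v)^\nu>\frac{\gamma\sigma\rho^2}{2\mu\varepsilon v}\ge\frac{\gamma\sigma\mu\alpha^2}{32\varepsilon}\,v>3\varepsilon v.$$
Therefore $b_y=\eta r_y+z_y^\nu-\varepsilon z_v>0$. Since $\Gamma(z)=0$ and $v^{1/\nu}=\beta v$, the remaining components of $b$ are
$$b_u=0,\quad b_v=\alpha v(1+O(\beta)),\quad b_\tau=v^\nu(1+O(\beta)),\quad b_w=-K(E+JE+O(\beta)).\tag{19}$$
We have $\langle F(z),r\rangle\le g$, so (9), (17) and Lemma 2.1 give $0<\delta\lesssim\beta v^2$.

*Step 3: the second projection.* Choose a constant $c_1$ such that $\psi=c_1\beta$ satisfies $\delta\le\psi v^2/4$. Let $\tilde x\in C$ be obtained from $x$ by rotating $w$ through the angle $\psi$. By (19), for small $v$,
$$\langle b,x-\tilde x\rangle=K\|w\|\big(\cos\psi-1+\sin\psi+O(\beta\psi)\big)\ge\psi v^2/2.$$
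Thus $h(\tilde x)\le-\psi v^2/4<0$, while $\|x-\tilde x\|=O(\beta R)$.

The set $Q\cap\{h\le0\}$ contains $0$. The projection of $x$ onto it therefore has norm at most $\|x\|$, and so equals $x^+$. By Slater's condition, there is $\lambda\ge0$ such that $x^+$ minimizes $\frac12\|\cdot-x\|^2+\lambda h$ over $Q$ and $\lambda h(x^+)=0$. As $h(x)>0$, we have $\lambda>0$. Comparison with $\tilde x$ gives
$$\tfrac12s^2+\lambda\psi v^2/4\le\tfrac12\|x-\tilde x\|^2.$$
Consequently,
$$x^+=\Pi_Q(x-\lambda b),\qquad s=O(\beta R),\qquad\varphi:=\lambda K/R=\lambda\xi^{-2}=O(\beta).\tag{20}$$

It follows that $u^+=y^+=0$, $v^+=v(1+O(\beta))$ and $\|w^+\|=\|w\|(1+O(\beta))$. By (19) and (20),
$$\|w-\lambda b_w\|=\|w\|+\varphi R(1+O(\beta)).$$
Passing from $x$ to $x-\lambda b$ thus increases $\|w\|$ and decreases both $v$ and $\tau$. The constraint on $(v,\tau,w)$ is violated at that point, so its projection satisfies
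$$\|w^+\|^{1+\nu}=(1+\nu)\tau^+(v^+)^\nu.$$

*Step 4: the radius.* The boundary is smooth at $(v^+,\tau^+,w^+)$, with inward normal
$$N=\big(\alpha\zeta^{1+\nu},\ 1,\ -\zeta^\nu w^+/\|w^+\|\big),\qquad\zeta=\|w^+\|/v^+=\xi\omega(1+O(\beta)).$$
Hence, for some $\vartheta>0$,
$$(v^+,\tau^+,w^+)=(v,\tau,w)-\lambda(b_v,b_\tau,b_w)+\lambda v^\nu\vartheta N.$$
In particular, $w-\lambda b_w$ is a positive multiple of $w^+$. Using $v^\nu\xi^{1+\nu}=v$ and $v^\nu\xi^\nu=K$, we find
$$\begin{aligned}(v^+-v)/v&=\alpha\varphi\xi^2\big[\vartheta\omega^{1+\nu}(1+O(\beta))-1+O(\beta)\big],\\(\tau^+-\tau)/v^{2-\nu}&=\varphi\xi^{-2\nu}\big[\vartheta-1+O(\beta)\big],\\(\|w^+\|-\|w\|)/R&=\varphi\big[1-\vartheta\omega^\nu(1+O(\beta))+O(\beta)\big].\end{aligned}\tag{21}$$

Both $x$ and $x^+$ satisfy $\tau=\|w\|^{1+\nu}/((1+\nu)v^\nu)$. By the mean value theorem, the absolute value of the second line of (21) is at most a constant times the sum of the absolute values of the other two. Therefore
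$$|\vartheta-1|\lesssim\beta+\xi^{2\nu}\big(|\vartheta-1|+M\beta\big).$$
For small $a_1$, this gives $\vartheta=1+O(\beta)$. Substituting in (21), we obtain
$$|v^+-v|/v\lesssim M\xi^2\varphi\beta\le\varphi\beta,\qquad\|w^+\|/R=\omega-\nu\varphi(\omega-1)+O(\varphi\beta).\tag{22}$$

The ratios $R(v^+)/R(v)$ and $\beta^+/\beta$ are thus $1+O(\varphi\beta)$. Hence, with a constant $c_2$ independent of $M$,
$$|\omega^+-1|\le(1-\nu\varphi)M\beta+c_2\varphi\beta.$$
Choose $M=\max\{1,2c_2/\nu\}$. Then, for small $a_1$,
$$|\omega^+-1|\le(1-\nu\varphi/2)M\beta\le M\beta^+.$$
Together with Step 3, this shows that $x^+$ satisfies (16).

*Step 5: the rate.* The initial point satisfies (16), so every iterate does. By (17) the algorithm never stops. Since $\beta^2\xi^2=v^{1/q}$, (20) and (22) give
$$v_{i+1}\ge v_i-c_3v_i^{1+1/q}$$
for a constant $c_3$. For small $a_1$ it follows that $v_{i+1}^{-1/q}\le v_i^{-1/q}+c_4$ for a constant $c_4$. Thus
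$$\operatorname{dist}(x_i,S)\ge v_i\ge(v_0^{-1/q}+c_4i)^{-q}.\qquad\square$$

**Corollary 4.1.** *Fix admissible parameters with $\mu\le1$. The estimate $\operatorname{dist}(x_i,S)=O(i^{-1/2})$ holds for all infinite sequences generated by Algorithm 2.1 on problems in $\mathcal P_\nu$ if and only if $\nu\ge1/\sqrt3$.*

**Proof.** By (5), $q\ge1/2$ is equivalent to $3\nu^2\ge1$, and in that case $\nu>1/2$. Apply Theorems 3.1 and 4.1. □

**Example 2.** This example supplies the lower bound of order $i^{-\nu}$ for $\mu=1$. Let $\nu\in(0,1]$, $\sigma,\gamma\in(0,1)$, $\varepsilon=\sqrt{\gamma\sigma}$ and
$$C=[0,1]^2,\qquad F(y,v)=(y^\nu-\varepsilon v,\ 1+\varepsilon y).$$
The mapping is monotone and $\nu$-Hölder, and it is affine when $\nu=1$. The residual satisfies $r_v=v$ and $r_y\ge y-\varepsilon v$ throughout $C$. Hence $S=\{0\}$ and the problem belongs to $\mathcal P_\nu$.

At $x=(0,v)$ with $0<v\le1/4$, direct calculation gives
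$$r=(-\varepsilon v,v),\qquad\langle F(x)-F(z),r\rangle=\varepsilon v(\eta\varepsilon v)^\nu,\qquad b_y=(\eta\varepsilon v)^\nu-\varepsilon v,\qquad b_v\ge1.$$
Acceptance in (6) implies $\eta=O(v^\kappa)$. If $\eta=1$, then $b_y\ge0$ because $\varepsilon v\le1$. If $\eta<1$, the rejection of $\eta/\gamma$ gives $(\eta\varepsilon v)^\nu>\gamma\sigma v/\varepsilon=\varepsilon v$, so again $b_y\ge0$. Also $0<\delta\le2\eta v^2$ by (9) and Lemma 2.1.

Every point of $C\cap\{h\le0\}$ therefore has second coordinate at most $v-\delta/b_v$. The point $(0,v-\delta/b_v)$ belongs to this set, so it is $x^+$. Starting from $(0,1/4)$, we obtain $x_i=(0,v_i)$ with
$$v_{i+1}\ge\max\{v_i/2,\ v_i-cv_i^{1+1/\nu}\}$$
for a constant $c$. The increments of $v_i^{-1/\nu}$ are thus bounded, and $\operatorname{dist}(x_i,S)\gtrsim(i+1)^{-\nu}$.

Examples 1 and 2 together show that parts (a) and (b) of Theorem 3.1 are sharp.

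**Example 3.** Let $\mu>1$ and let $F$ be $L$-Lipschitz. Suppose that $\langle F(x^*),y-x^*\rangle>0$ for some $x^*\in S$ and $y\in C$. Put $x=x^*+t(y-x^*)$ with $t>0$ small. Then $\rho=O(t)$, and (8) gives
$$g\ge t\langle F(x^*),y-x^*\rangle-O(t^2)>0.$$
Thus $r\ne0$ and $x\notin S$. On the other hand, (9) gives
$$\delta\le\eta\big((1-\mu)g+(1+L)\rho^2\big)<0$$
for small $t$. Hence $x^+=x$, and the algorithm remains at $x$ forever. This applies, for instance, to $C=[0,1]$ and $F(x)=1+x$, a strongly monotone problem that belongs to every $\mathcal P_\nu$.
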